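# Sparse Bayesian Learning Can Keep a Constant Fraction of the ℓ₀ Local Minima in Five Dimensions, but Not in Four

Claude

*Autonomous unpublished manuscript*

## Abstract

For a real $N\times M$ dictionary in general position, the $\ell_0$ basis selection problem has up to $\binom MN$ local minima. Wipf and Rao showed that noiseless sparse Bayesian learning (SBL) discards some of them, and left the size of the reduction open. We determine the worst-case order of growth of the number that survive, for every fixed $N\ge3$ other than 6 and 7. For $N=3,4$ it is $\Theta(M^{N-1})$. For $N=5$ and every $N\ge8$ it is $\Theta(M^N)$: a fraction $N!/N^N$ can survive however large $M$ is. This order persists when the signal has a two-term representation that $\ell_1$ minimization recovers. In every dimension $N\ge3$, a constant fraction can survive exactly when an explicit system of quadratic equations has a real matrix solution with no zero column. We do not decide this for $N=6,7$.

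## 1 Introduction

Given a dictionary $\Phi\in\mathbb R^{N\times M}$ with $M>N\ge3$ and a signal $t$, basis selection asks for

$$\min_w\|w\|_0\qquad\text{s.t. }t=\Phi w.\tag{1}$$

We assume the unique representation property (URP): any $N$ columns are independent. Each set of $N$ columns then gives a basic feasible solution. All such solutions are local minima of (1), and also of the cost behind the FOCUSS algorithm [1, 2].

Wipf and Rao [1] showed that the SBL cost [3] has a better landscape. They gave a necessary condition for a basic solution to be an SBL local minimum and found that FOCUSS solutions rarely satisfy it. In their experiments the surviving percentage fell as the dictionary grew. This suggests that SBL might remove all but a vanishing fraction of the local minima of every sufficiently overcomplete dictionary.

The published work known to us does not decide this. Local minima of SBL are attained at basic solutions [4], and suboptimal ones disappear when the nonzero weights have widely separated magnitudes [5, 6]. For general weights, the bound used by He and Joseph [7] for standard SBL is still the number of basic solutions. The large-system analysis of Xiao and Slock [8] describes stationary branches without counting them.

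Let $\nu(M,N)$ be the largest number of non-degenerate basic solutions that are local minima of noiseless SBL, over all URP dictionaries and all signals.[^1] We prove the following for fixed $N$ and $M\to\infty$.

| $N$ | 3 | 4 | 5 | 6, 7 | $\ge8$ |
|---|---|---|---|---|---|
| $\nu(M,N)$ | $\Theta(M^2)$ | $\Theta(M^3)$ | $\Theta(M^5)$ | $\Omega(M^{N-1})$, order undecided | $\Theta(M^N)$ |

The suggested improvement of [1] is thus true in dimensions 3 and 4, and false in dimension 5 and from dimension 8 on. Section 3 gives the constructions and Section 4 the upper bounds. Section 5 adds a lower bound for $M$ comparable to $N$.

## 2 Sparse Bayesian Learning

The noiseless SBL cost is

$$\mathcal L(\gamma)=\log\det\Sigma+t^T\Sigma^{-1}t,\qquad\Sigma=\Phi\,\mathrm{diag}(\gamma)\,\Phi^T,\tag{2}$$

defined for $\gamma\ge0$ with $\Sigma$ invertible. We call a set $B$ of $N$ columns a *trap* if it is the support of a local minimum of $\mathcal L$. Thus $\nu(M,N)$ is the maximum number of traps.

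Write $t=\sum_{j\in B}w_j\phi_j$. The basis $B$ is *non-degenerate* if no $w_j$ vanishes, and we then call the vectors $w_j\phi_j$ its *frame*. In this frame $t$ is the all-ones vector $\mathbf 1$. Put

$$q(u)=\sum_{j<l}u_ju_l=\tfrac12\left((\mathbf 1^Tu)^2-\|u\|^2\right).$$

The following test is essentially Theorem 2 of [1], together with its converse.

**Lemma 1.** A trap is non-degenerate, and in its frame every column has coordinates $u$ with $q(u)\le0$. Conversely, if $B$ is non-degenerate and $q(u)<0$ for every column outside $B$, then $B$ supports a strict local minimum.

*Proof*: On the face with support $B$, the cost is a constant plus $\sum_j(\log\gamma_j+w_j^2/\gamma_j)$. This has a critical point only if $B$ is non-degenerate, and the critical point $\gamma_j=w_j^2$ is then its unique minimizer. There, the derivative of $\mathcal L$ in the hyperparameter of a column $x$ is

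$$x^T\Sigma^{-1}x-(t^T\Sigma^{-1}x)^2=-2q(u).$$

This proves necessity. If the derivatives for the outside columns are positive, they remain positive in a neighborhood. Setting the outside hyperparameters to zero then lowers the cost in that neighborhood, which proves the converse. ∎

The strict conditions survive small perturbations of $\Phi$ and $t$. They are also unchanged by rescaling $t$ or a column, and by applying one invertible linear map to all of them.

## 3 Many Local Minima via Flat Matrices

We will place a small cluster of columns near each coordinate vector $e_i$. The aim is to make every *transversal*, consisting of one column from each cluster, a trap. A choice made in one cluster normally changes which column is preferred in another, so we must cancel this interaction.

Call a real $N\times N$ matrix $A$, with columns $a_i$, *balanced* if its diagonal entries and column sums are zero. For $i\ne k$ set

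$$H_{ik}=a_i^Ta_k+A_{ki}A_{ik}=\sum_{j\ne i}(A_{ji}-A_{ki})A_{jk}.\tag{3}$$

The second equality uses balance. A balanced matrix is *decoupled* if every $H_{ik}$ is zero. It is *flat* if it is decoupled and has no zero column.

### 3.1 The Interaction Between Clusters

Fix a balanced $A$ and a number $\mu$. With $\circ$ denoting the entrywise product, let

$$t=\mathbf 1,\qquad x_i(s)=e_i+s\,a_i-\mu s^2\,a_i\circ a_i.$$

**Lemma 2.** Let $u$ be the coordinates of $x_i(s)$ in the frame of $\{x_1(\theta_1),\dots,x_N(\theta_N)\}$. Put $\tau=s-\theta_i$ and $r=\max(|s|,\|\theta\|_\infty)$. As $r\to0$,

$$q(u)=-(\mu+\tfrac12)\|a_i\|^2\tau^2+\tau\Big[(1-2\mu)\|a_i\|^2\theta_i+\sum_{k\ne i}H_{ik}\theta_k\Big]+O(|\tau|r^2).\tag{4}$$

The implied constant depends only on $A$ and $\mu$.

*Proof*: Let $X$ have columns $x_k(\theta_k)$. Then $X^{-1}=I-A\,\mathrm{diag}(\theta)+O(r^2)$ and $w=\mathbf 1-A\theta+O(r^2)$. We have $u=e_i/w_i+\tau y$, where

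$$\begin{aligned}y&=\mathrm{diag}(w)^{-1}X^{-1}\big(a_i-\mu(s+\theta_i)\,a_i\circ a_i\big)\\&=a_i-\mu(s+\theta_i)\,a_i\circ a_i+\sum_k\theta_k\,(a_k\circ a_i-A_{ki}a_k)+O(r^2).\end{aligned}$$

Balance gives $q(y)=-\frac12\|a_i\|^2+O(r)$ and

$$\sum_{j\ne i}y_j=\big(\theta_i-\mu(s+\theta_i)\big)\|a_i\|^2+\sum_{k\ne i}H_{ik}\theta_k+O(r^2).$$

Substituting into $q(u)=(\tau/w_i)\sum_{j\ne i}y_j+\tau^2q(y)$ gives (4). ∎

For decoupled $A$ and $\mu=\frac12$, the bracket in (4) vanishes. Geometrically, the quadric $q=0$ of any transversal is then tangent, to the order that matters, to the curves $x_i$ at the chosen columns. The other columns lie on its permitted side.

### 3.2 Existence of Flat Matrices

Symmetric solutions of these equations also arise in the study of the Ricci flow. Deninger, Grundhöfer and Kramer [9], extending work of Jäger, construct symmetric balanced solutions of $H_{ik}=\lambda A_{ik}$ from strongly regular graphs and finite-field characters. We claim no novelty for the Paley matrices of orders 5 and 9 used below.

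**Lemma 3.** Flat matrices exist for $N=5$ and all $N\ge8$, and do not exist for $N=3,4$. For $N=4,6,7$ there are decoupled matrices with exactly one zero column.

*Proof*: For $N=5$, put $+1$ on the sides of a pentagon and $-1$ on its diagonals:

$$A=\begin{pmatrix}0&1&-1&-1&1\\1&0&1&-1&-1\\-1&1&0&1&-1\\-1&-1&1&0&1\\1&-1&-1&1&0\end{pmatrix}.$$

For $N=9$, index by the cells of a $3\times3$ grid. For distinct cells put $+1$ if they share a row or column, and $-1$ otherwise. Both matrices are balanced, with $a_i^Ta_k=-1$ and $A_{ki}A_{ik}=1$ for $i\ne k$. Hence they are flat. Direct sums preserve decoupling, which gives $N=10$.

Any decoupled $A$ of order $n$ extends to order $n+3$. Choose a real root $\beta$ of $\beta^2+2(n+1)\beta+1=0$, let $J$ be the $n\times3$ all-ones matrix, and form

$$\begin{pmatrix}A&-\frac{1+\beta}{n}J\\0&C\end{pmatrix},\qquad C=\begin{pmatrix}0&\beta&1\\1&0&\beta\\\beta&1&0\end{pmatrix}.$$

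This matrix is balanced. An old and a new column have $H_{ik}=0$ because the old column sums to zero and vanishes in the new rows. Two new columns have $H_{ik}=(1+\beta)^2/n+2\beta=0$. Starting from orders 5, 9 and 10, we reach every $N\ge8$. Starting from the $1\times1$ zero matrix, we obtain orders 4 and 7 with one zero column. For order 6, take the direct sum of that zero matrix and the pentagon matrix.

Now suppose $A$ is flat. It is singular, so $A\theta=0$ for some $\theta\ne0$. The matrix $S=A\,\mathrm{diag}(\theta)$ is nonzero and decoupled, and

$$0=\sum_{i\ne k}H_{ik}\theta_i\theta_k=\|A\theta\|^2-\|S\|_F^2+\mathrm{tr}(S^2)=-\tfrac12\|S-S^T\|_F^2.$$

So $S$ is symmetric. A symmetric balanced matrix of order 3 is zero. In order 4 it has $S_{12}=S_{34}=x$, $S_{13}=S_{24}=y$ and $S_{14}=S_{23}=z$, with $x+y+z=0$. Decoupling reads

$$x^2+2yz=y^2+2xz=z^2+2xy=0.$$

Thus $x^3=y^3=z^3$, which forces $x=y=z=0$. Both cases contradict $S\ne0$. ∎

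### 3.3 The Lower Bounds

**Theorem 1.** If a flat matrix of order $N$ exists, in particular if $N=5$ or $N\ge8$, then for every $M>N$,

$$\nu(M,N)\ge\frac{N!}{N^N}\binom MN.$$

For $N=3,4,6,7$ we have $\nu(M,N)=\Omega(M^{N-1})$. The local minima constructed are strict.

*Proof*: Let cluster $i$ consist of $m_i$ columns $x_i(s)$, with $\sum_i m_i=M$. Within a cluster, take the parameters $s$ to be distinct integer multiples of $\delta$, of modulus at most $M\delta$.

Let $A$ be flat and $\mu=\frac12$. For any transversal and any column outside it, $|\tau|\ge\delta$, and (4) becomes

$$q(u)=-\|a_i\|^2\tau^2+O(|\tau|M^2\delta^2).$$

This is negative once $\delta$ is a sufficiently small multiple of $M^{-2}$. A small generic perturbation of the columns gives the URP and preserves these finitely many strict inequalities. By Lemma 1, all $\prod_i m_i$ transversals are traps. Assigning $M$ labels independently and uniformly to $N$ clusters gives $(N!/N^N)\binom MN$ transversals on average, so some choice of sizes gives at least this many.

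For $N=4,6,7$, use a decoupled matrix with one zero column. Give the corresponding cluster a single member and make the other sizes as equal as possible. The same argument applies.

For $N=3$, take the columns $(0,1,-1)^T$, $(-1,0,1)^T$, $(1,-1,0)^T$ and $\mu=1$. Then $\|a_i\|^2=2$ and $H_{ik}=-2$, so

$$q(u)=-3\tau^2-2\tau(\theta_1+\theta_2+\theta_3)+O(|\tau|M^2\delta^2).$$

Let each cluster include the parameters $-m\delta,\dots,m\delta$, where $m=\lfloor(M-3)/6\rfloor$. At least $m^2$ transversals have $\theta_1+\theta_2+\theta_3=0$. As before, they are traps for small $\delta$ after a small perturbation. ∎

If $t$ is proportional to one column, SBL has a single minimum [1, footnote 7]. Two columns already allow the full order $M^N$, even when they are easy to identify.

**Corollary 1.** Let $N=5$ or $N\ge8$, let $M\ge N+2$, and let $0<\eta<\frac12$. There is a URP dictionary with unit columns, with signal $t=\phi_1+\phi_2$, such that:

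- $\phi_1\perp\phi_2$, and $|\phi_i^T\phi_j|\le\eta$ for $i\le2<j$;
- this representation uniquely minimizes both $\|w\|_0$ and $\|w\|_1$;
- SBL has at least $(N!/N^N)\binom{M-2}N$ strict local minima with $N$ nonzero weights.

*Proof*: Build the clusters with $M-2$ columns and add $p_\pm=\mathbf 1\pm N(e_1-e_2)$. We have $q(p_\pm)=-(N^2+N)/2<0$, and all transversal frames approach the standard basis as $\delta\to0$. The strict inequalities therefore hold for small $\delta$. Perturb the columns slightly to obtain the URP, and reset $t=(p_++p_-)/2$.

Apply the linear map that sends $p_+,p_-$ to $\varepsilon e_1,\varepsilon e_2$ and maps a fixed complement of their span onto $\mathrm{span}(e_3,\dots,e_N)$ by a fixed isomorphism. Normalize the columns and rescale $t$ to $e_1+e_2$. By the URP, the first two coordinates of every other column tend to zero with $\varepsilon$. This gives the first and third claims.

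Uniqueness for $\ell_0$ follows because any four columns are independent. Finally, every feasible $w$ satisfies

$$2=t^T\Phi w\le|w_1|+|w_2|+2\eta\sum_{j>2}|w_j|,$$

which gives uniqueness for $\ell_1$. ∎

## 4 Analysis of Crowded Local Minima

We now show that the obstruction in Lemma 3 applies to all dictionaries. If there are far more than $M^{N-1}$ traps, then in some trap each column can be exchanged in many ways to give another trap. We classify the limiting forms of these exchanges and ask which can coexist.

### 4.1 Necessary Conditions

Number the columns of a trap $B$ as $1,\dots,N$ in dictionary order. A *move at $i$* replaces column $i$ and produces another trap $B'$. Its *ratio vector* $\rho$ has $\rho_j=w_j(B')/w_j(B)$ for $j\ne i$, and $\rho_i=1$.

In the frame of $B$, the frame of $B'$ consists of $e_i+\mathbf 1-\rho$ and the vectors $\rho_je_j$ for $j\ne i$. Applying Lemma 1 to the move and its reverse gives, with entrywise inversion,

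$$q(e_i+\mathbf 1-\rho)\le0,\qquad q(e_i+\mathbf 1-\rho^{-1})\le0.\tag{5}$$

More generally, let $v$ be a multiple of any column, written in the frame of $B$. After a move at $k$ with ratio vector $\rho$, its new coordinates satisfy

$$u_j=v_k+\frac{v_j-v_k}{\rho_j}\quad\text{for all }j,\qquad q(u)\le0.\tag{6}$$

We will consider a sequence of instances in dimension $N$, each with a distinguished trap. A move then means a sequence of moves from these traps, and limits are taken along the sequence.

Position $i$ is *slow* if there is a unit vector $a_i=(A_{ji})_j$, with $A_{ii}=0$ and $\mathbf 1^Ta_i=0$, and three moves at $i$ of the form

$$\mathbf 1-\rho=\varepsilon\,(a_i+o(1)),\qquad\mathbf 1^T(\mathbf 1-\rho)=O(\varepsilon^2).$$

Their scales $\varepsilon=\varepsilon_-,\varepsilon_+,\varepsilon_*$ must tend to zero, with $\varepsilon_-<0<\varepsilon_+$ and $\varepsilon_\pm/\varepsilon_*\to0$.

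Position $i$ is *fast* if there is a pair $P_i$ of positions other than $i$ with the following property. For each ordering $(p,p')$ of $P_i$, there are two moves at $i$ with

$$\rho_p\to+\infty,\qquad\rho_{p'}\to0^+,\qquad\rho_j\to1\ \text{ for }j\notin P_i,$$

and the quotient of their values of $\rho_p$ tends to infinity.

For a family $\mathcal T$ of traps, let $\partial\mathcal T$ be the collection of $(N-1)$-subsets of its members.

**Lemma 4.** Suppose a sequence of instances has families of traps $\mathcal T$ with $|\mathcal T|/|\partial\mathcal T|\to\infty$. Along a subsequence one can choose traps in $\mathcal T$ for which every position is slow or fast, using only moves within $\mathcal T$.

*Proof*: Fix $C\in\partial\mathcal T$. To each trap containing $C$, associate the point $z=(\log|w_j|)_{j\in C}$. Two such traps with the same weight signs on $C$ have different points, since $\rho=\mathbf 1$ would make two columns parallel.

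Fix a metric on the compact space $[-\infty,\infty]^{N-1}\times S^{N-2}$. For $m\ge5$, an *$m$-chain over $C$* is a list of $m$ distinct members of $\mathcal T$ containing $C$, with equal weight signs on $C$, such that the pairs

$$\Big(z_s-z_r,\ \frac{z_s-z_r}{\|z_s-z_r\|}\Big),\qquad r<s,\tag{7}$$

form a set of diameter at most $1/m$. A *center* of the chain is a member whose index minimizes $g_r=\|z_{r+1}-z_r\|+\|z_r-z_{r-1}\|$ over $3\le r\le m-2$.

By Ramsey's theorem there is $R=R(m,N)$ such that any $R$ members containing $C$ include an $m$-chain. Hence fewer than $R$ members containing $C$ fail to be a center of some $m$-chain over $C$. Once $|\mathcal T|\ge R|\partial\mathcal T|$, some trap is therefore a center over each of its $N$ subsets of size $N-1$.

Choose such traps and chains with $m\to\infty$. Pass to a subsequence on which, for each position $i$, the pairs (7) converge uniformly to a single limit. Since $z_3-z_1=(z_3-z_2)+(z_2-z_1)$, each coordinate of the limiting difference is $-\infty$, $0$ or $+\infty$.

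Suppose all these coordinates are zero. Let $a_i$ be the limiting direction, with a zero inserted at position $i$. Put $d=\mathbf 1-\rho$. Then $q(e_i+d)=\mathbf 1^Td+q(d)$ and $\mathbf 1-\rho^{-1}=-d+O(\|d\|^2)$. So (5) gives $\mathbf 1^Td=O(\|d\|^2)$, and hence $\mathbf 1^Ta_i=0$. The two neighbors of the center $r$ supply $\varepsilon_\pm$. Because the directions converge, for large $m$ we have

$$\|z_m-z_1\|\ge\tfrac12\sum_s\|z_{s+1}-z_s\|\ge\tfrac14(m-4)\,g_r.$$

One end of the chain therefore supplies $\varepsilon_*$, and $i$ is slow.

Otherwise, each ratio of a forward move is positive and tends to $0$, $1$ or $\infty$, and not all tend to $1$. If two tended to $\infty$, the first expression in (5) would tend to $+\infty$. If some tended to $0$ and none to $\infty$, it would have a positive limit. The same reasoning applies to $\rho^{-1}$. Thus exactly one ratio tends to $\infty$ and exactly one to $0$. The moves from $r$ to $r\pm1$ and $r\pm2$ show that $i$ is fast. ∎

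Slow and fast positions constrain each other through (6).

**Lemma 5.** Let $i\ne k$.

(a) If both are slow, then $H_{ik}=0$.

(b) If $i$ is slow and $k$ is fast, then $A_{ji}=A_{ki}$ for every $j\in P_k\setminus\{i\}$.

(c) If both are fast, then $P_i\ne P_k$, and we cannot have both $k\in P_i$ and $i\in P_k$.

*Proof*: In (6), let $v=e_i+d$ be the entering frame vector of a move at $i$, and let $\rho$ belong to a move at $k$. We may pass to subsequences freely.

(a) By symmetry, assume that $|\varepsilon_*|$ at $i$ is at most $|\varepsilon_*|$ at $k$. Use the scale $\varepsilon=\varepsilon_\pm$ at $i$ and the scale $\delta=\varepsilon_*$ at $k$, so that $\varepsilon/\delta\to0$. Then $u_i\to1$, and for $j\ne i$,

$$u_j=d_j+(d_j-d_k)\,\delta\,(A_{jk}+o(1)).$$

By (3),

$$q(u)=u_i\sum_{j\ne i}u_j+O(\varepsilon^2)=\varepsilon\delta\,(H_{ik}+o(1)).$$

Both signs of $\varepsilon$ are available, so $H_{ik}=0$.

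(b) Suppose $g=A_{ji}-A_{ki}\ne0$.

If $i\notin P_k$, take $\rho_j\to0^+$. Then $u_i\to1$, $u_j=\varepsilon(g+o(1))/\rho_j$, and the other coordinates are $O(|\varepsilon|)$. Thus $q(u)=u_j(1+o(1))$.

If $P_k=\{i,j\}$, take $\rho_i\to0^+$ and $\rho_j\to\infty$. Then $u_i\to+\infty$, while the other coordinates are $O(|\varepsilon|)$ and sum to $-\varepsilon(g+o(1))$.

In either case one sign of $\varepsilon$ makes $q(u)$ positive, contradicting (6).

(c) There are three configurations to exclude. In the first two, use moves whose $j$-th ratios both tend to infinity. Each position offers two such moves of different orders of magnitude. After interchanging $i$ and $k$ if necessary, we can therefore arrange that $v_j/\rho_j\to0$.

- Suppose $P_i=P_k=\{j,l\}$. Then $u_l\to+\infty$, $u_i\to1$, and all other coordinates tend to zero.
- Suppose $P_i=\{j,k\}$ and $P_k=\{j,i\}$. Then $v_k\to1$ from below. So $u_j,u_k\to1$, $u_i\ge v_k$, and all other coordinates tend to zero.
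- Suppose $P_i=\{j,k\}$ and $P_k=\{l,i\}$ with $j\ne l$. Take $v_j\to-\infty$ and $\rho_l\to0^+$. Then $u_j,u_l\to-\infty$, and all other coordinates are bounded.

In each case $q(u)$ is eventually positive. ∎

### 4.2 Dimensions Three and Four

**Theorem 2.** $\nu(M,3)=\Theta(M^2)$ and $\nu(M,4)=\Theta(M^3)$.

*Proof*: Theorem 1 gives the lower bounds. If $\nu(M,N)/M^{N-1}$ were unbounded, Lemma 4 would apply to the full families of traps in a sequence of extremal instances. We show that no position can be fast. Lemma 5(a) then produces a flat matrix, contradicting Lemma 3.

For a slow position $i$, the entries $A_{ji}$ with $j\ne i$ cannot all be equal, because $a_i$ is nonzero and sums to zero.

Let $N=3$ and let $k$ be fast. By (c), any other position $i$ is slow. By (b), the two off-diagonal entries of $a_i$ are equal, which is impossible.

Let $N=4$. For fast $k$, let $\pi(k)$ be the one position outside $P_k\cup\{k\}$. If $\pi(k)$ were slow, (b) would make its three off-diagonal entries equal. So $\pi(k)$ is fast. For distinct fast $i$ and $k$, (c) says that exactly one of $\pi(i)=k$ and $\pi(k)=i$ holds. The number $f$ of fast positions therefore satisfies $\binom f2=f$, so $f\in\{0,3\}$.

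If $f=3$, then $\pi$ is a 3-cycle. The remaining position $i$ is slow, and $P_k=\{i,\pi(\pi(k))\}$ for each fast $k$. Again (b) makes the three off-diagonal entries of $a_i$ equal. Hence $f=0$. ∎

### 4.3 A Criterion in Every Dimension

We use two results from combinatorics.

- Erdős [10]: for fixed $m$ and large $M$, every $N$-uniform hypergraph on $M$ vertices with more than $M^{N-1/m^{N-1}}$ edges contains a *box* of side $m$. A box consists of disjoint $m$-sets $X_1,\dots,X_N$ all of whose transversals are edges.
- The product Ramsey theorem [11]: if $\binom{X_i}2\times\prod_{k\ne i}X_k$ is colored with a fixed number of colors and the sets are large enough, they have subsets of any prescribed size on which the coloring is constant.

**Theorem 3.** Fix $N\ge3$. If a flat matrix of order $N$ exists, then $\nu(M,N)=\Theta(M^N)$. Otherwise $\nu(M,N)=O(M^{N-c})$ for some $c>0$.

*Proof*: The first statement follows from Theorem 1. Suppose that $\nu(M,N)=O(M^{N-c})$ fails for every $c>0$. Then there are arbitrarily large boxes of traps, and we construct a flat matrix from them.

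Order the columns so that $X_1<\dots<X_N$. For each $i$, color the moves at $i$ within the box that lead to a later column by the approximate value of $(|\rho_j|)_j\in[0,\infty]^N$. The product Ramsey theorem and compactness give boxes of growing side in which these vectors converge uniformly, for each $i$, to a single limit. The reverse moves have the reciprocal limits.

The transversals of a box of side $m$ have $|\mathcal T|/|\partial\mathcal T|=m/N$, so Lemma 4 applies. Keep the vectors $a_i$ of the slow positions. For each other position $k$, with $P_k=\{p,p'\}$, put $a_k=e_p-e_{p'}$. The resulting matrix is balanced and has no zero column.

By (3) and Lemma 5(a, b), $H_{ik}=0$ if either position is slow. For two fast positions, (c) gives $A_{ki}A_{ik}=0$. It remains to prove that $P_i\cap P_k=\emptyset$.

Suppose $j$ lies in both pairs. Take moves at $i$ and $k$, with ratio vectors $\rho$ and $\rho'$, such that $\rho_j,\rho'_j\to\infty$. Making both exchanges gives another transversal, with a representation

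$$\mathbf 1=\omega_i(e_i+\mathbf 1-\rho)+\omega_k(e_k+\mathbf 1-\rho')+\sum_{l\ne i,k}\omega_le_l.$$

Each exchange has the same limiting absolute ratios whether it is made first or second. Hence $\omega_i$ and $\omega_k$ are bounded, while $|\omega_j|/\rho_j\to\infty$ and $|\omega_j|/\rho'_j\to\infty$. But coordinate $j$ of the display gives

$$\omega_j=1+\omega_i(\rho_j-1)+\omega_k(\rho'_j-1)=O(\rho_j+\rho'_j),$$

a contradiction. ∎

## 5 Moderately Overcomplete Dictionaries

The fraction $N!/N^N$ is $3.84\%$ for $N=5$, but it decays exponentially in $N$. When $M$ is comparable to a large $N$, a different construction is stronger. It perturbs the trigonometric configurations used in the orchard problem, whose higher-dimensional form is studied by Lin and Swanepoel [12].

**Theorem 4.** For all $M>N\ge3$,

$$\nu(M,N)\ge\frac1M\binom M{N-1}=\frac{N}{M(M-N+1)}\binom MN.$$

*Proof*: Put $n=N-1$. Choose a residue $r$ such that at least $\binom Mn/M$ of the $n$-subsets of $\{1,\dots,M\}$ have sum $r$ modulo $M$. Call these subsets *special*. Exchanging one element of a special set gives a set that is not special.

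Consider the real homogeneous polynomials of degree $n$ in $(\cos\theta,\sin\theta)$. Let $W$ be the $n$-dimensional subspace in which the coefficient of $e^{\mathrm in\theta}$ is a real multiple of $(2\mathrm i)^{-n}e^{-\mathrm i\pi r/M}$. Let $y_b\in W^*\cong\mathbb R^n$ be evaluation at $\pi b/M$.

A polynomial vanishing at the points of an $n$-set $C$ is a multiple of $\prod_{b\in C}\sin(\theta-\pi b/M)$. This product lies in $W$ exactly when $C$ is special. Consequently any $N$ of the $y_b$ span $\mathbb R^n$, and each special set is minimally dependent.

Take columns $\phi_b=(y_b,c_b)$ with generic real $c_b$. They have the URP. For each special $C$ we have $e_N=\sum_{j\in C}w_j\phi_j$ with all $w_j\ne0$.

Choose a vector $g$ outside the spans of all special sets. For a given special $C$, let $\lambda$ be the linear functional that vanishes on its span and has $\lambda(g)=1$. Let $\psi$ be a linear functional with $\psi(w_j\phi_j)=1$ for $j\in C$. Since $\lambda(e_N)=0$ and $\psi(e_N)=n$, the numbers

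$$\kappa_b=\psi(\phi_b)/\lambda(\phi_b),\qquad b\notin C,$$

are distinct for generic $c$. Let $b$ maximize $\kappa_b$.

Set $t=e_N+\eta g$ and let $\eta\downarrow0$. The basis $C\cup\{b\}$ is non-degenerate for small $\eta$. For an outside column $b'$, the vector $\phi_{b'}/\lambda(\phi_{b'})$ has frame coordinate $1/\eta$ at $b$. Its other coordinates are bounded, with sum tending to $\kappa_{b'}-\kappa_b<0$. Thus $q\to-\infty$, and $C\cup\{b\}$ is a trap for small $\eta$.

One value of $\eta$ serves all special sets. The traps are distinct because an $N$-set contains at most one special set. ∎

For $N=20$ and $M=40$, one of the sizes tested in [1], more than $2.3\%$ of all bases can therefore be traps. The percentages reported in [1] measure a different quantity, since they concern FOCUSS outputs on random dictionaries.

## 6 Discussion

Under the URP alone, the local-minimum count of [1] can be improved by a factor of order $M$, and no more, in dimensions 3 and 4. In dimension 5 and from dimension 8 on, it can be improved only by a factor bounded in terms of $N$, even for two-term signals. The minima we construct are strict and have invertible covariance. They therefore persist, slightly displaced, when a sufficiently small noise variance is added to $\Sigma$ in (2).

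These are worst-case statements. The dictionaries of Theorem 1 contain clusters of nearly parallel columns, and we make no claim about the basins of attraction of a particular algorithm. We have not determined the optimal constants, or whether flat matrices of orders 6 and 7 exist. By Theorem 3, that algebraic question decides whether a constant fraction can survive in those two dimensions.

## Footnotes

[^1]: Degenerate basic solutions have fewer than $N$ nonzero weights. There are $O(M^{N-1})$ of them, so including them would change no entry of the table.

## References

[1] D. Wipf and B. Rao, "ℓ₀-norm minimization for basis selection," *Advances in Neural Information Processing Systems* 17, pp. 1513–1520, 2004.

[2] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS," *IEEE Trans. Signal Processing*, vol. 45, pp. 600–616, 1997.

[3] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Machine Learning Research*, vol. 1, pp. 211–244, 2001.

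[4] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Processing*, vol. 52, pp. 2153–2164, 2004.

[5] D. Wipf and B. Rao, "Comparing the effects of different weight distributions on finding sparse representations," *Advances in Neural Information Processing Systems* 18, 2005.

[6] D. P. Wipf, B. D. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Information Theory*, vol. 57, 2011.

[7] Y. He and G. Joseph, "Bayesian algorithms for Kronecker-structured sparse vector recovery with application to IRS-MIMO channel estimation," arXiv:2307.14719, 2023.

[8] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[9] C. Deninger, T. Grundhöfer, and L. Kramer, "Weyl tensors, strongly regular graphs, multiplicative characters, and a quadratic matrix equation," arXiv:2204.02706, 2022.

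[10] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Mathematics*, vol. 2, pp. 183–190, 1964.

[11] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, 1990.

[12] A. Lin and K. Swanepoel, "On sets defining few ordinary hyperplanes," *Discrete Analysis*, 2020; arXiv:1808.10849.
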